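# Pruning via Local Optimality: The Number of Components Kept by Variational Bayes for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes is routinely run on a Gaussian mixture with too many components, in the expectation that the surplus will be emptied. Existing theory justifies this for global maximizers of the evidence lower bound, whereas algorithms return local ones. We prove that pruning follows from local optimality alone. Let the Dirichlet parameter be below $(d+1)/2$. For any $n$ points in a ball of radius $R$ in $\mathbb R^d$, every local maximizer has $O((R^2+\log n)^d)$ components of more than constant size, however many are fitted. The bound extends to Normal–Wishart and stick-breaking priors. For data from a $K_0$-component mixture, every local maximizer either underfits by a constant amount or has exactly $K_0$ large components, whose parameters converge at a nearly parametric rate. For $K_0=1$, underfitting does not occur. The results apply to the limit of coordinate ascent from almost every initialization. Finally, we show that the threshold $(d+1)/2$ and the order $(\log n)^d$ are sharp, and that spurious components of size $\sqrt n$ do survive at local maximizers.

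## 1. Introduction

Choosing the number of components of a mixture is a basic difficulty in clustering and density estimation. A popular remedy is to fit too many components by mean-field variational Bayes (VB) and to discard those that end up empty [2, 3, 4, 7]. The method maximizes the evidence lower bound (ELBO) by coordinate ascent, at about the cost of the EM algorithm. Its behavior is quite different, however. Overfitted maximum likelihood can split a cluster among several components, and its parameter estimates can converge as slowly as $n^{-1/4}$ [5, 8]. VB is observed to empty the redundant components.

In [14] MacKay examined this pruning in a toy example and questioned whether it is appropriate. Watanabe and Watanabe [21] bounded the optimal value of the ELBO for $d$-dimensional Gaussian mixtures and found a change of regime when the Dirichlet parameter crosses $(d+1)/2$. For the exact posterior, Rousseau and Mengersen [18] proved that extra components are emptied below the threshold $d/2$. Density estimation rates for VB were obtained in [6]. In [20] Wang and Yang showed that the global maximizer of the ELBO empties the extra components and attains a nearly parametric rate. The limit theory in [24] concerns global maximizers and approximations with a specified global objective error.

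The ELBO is not concave, and these results do not describe the points at which algorithms stop. The convergence analysis in [19] is local to the true parameter. In practice, small redundant clusters often remain at local optima [17]. It has thus remained open whether VB prunes at its local optima, and how many components it keeps there. We know of no earlier bound other than the number of components fitted. The closest result is that of Polyanskiy and Wu [16], who proved that the nonparametric maximum likelihood estimator has $O(\log n)$ atoms for sub-Gaussian data. That estimator solves a convex problem, and their zero-counting argument is restricted to $d=1$.

In this work, we answer the question in every fixed dimension. We show that at any local maximizer, the columns of the responsibility matrix that belong to occupied components have smallest singular value bounded below. The same matrix has polylogarithmic numerical rank, and this bounds the number of occupied components. For data from a finite mixture, a finer use of the Hessian shows that no true cluster can be shared by two large components. We then prove that coordinate ascent almost always converges to a point covered by these results, and we give matching examples.

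Deriving sparsity from the optimality conditions of a marginalized objective is a technique of sparse Bayesian learning [9], where its dependence on the hyperprior was analyzed in [11]. Concave penalties are also known to force finite support at local minimizers of shallow networks [15]. Here the concave penalty is implicit in the ELBO, and the bounds come from perturbing several components jointly.

Section 2 formulates the problem. Section 3 proves the general pruning bound, and Section 4 treats finite mixtures. Section 5 analyzes coordinate ascent. Section 6 establishes sharpness, and Section 7 concludes.

## 2. Variational Bayes framework

Let $\varphi_m$ be the density of $\mathcal N(m,I_d)$. Given $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$, we fit the model
$$
x_i\mid z_i\sim\mathcal N(\mu_{z_i},I_d),\qquad \mathbb P(z_i=k)=\pi_k,\qquad \mu_k\sim\mathcal N(0,\lambda^{-1}I_d),\qquad \pi\sim\mathrm{Dir}(\alpha,\dots,\alpha),
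$$
where $1\le k\le K$ and $\alpha,\lambda>0$ are fixed. VB maximizes the ELBO over distributions $q(\pi,\mu)\prod_iq_i(z_i)$. The responsibilities $r_{ik}=q_i(k)$ range over the closure of the set $\mathcal R$ of positive $n\times K$ matrices with unit row sums. Put
$$
N_k=\sum_ir_{ik},\qquad S_k=\sum_ir_{ik}x_i,\qquad m_k=\frac{S_k}{N_k+\lambda},\qquad s(r)=(N_k,S_k)_{k\le K}.
$$
Maximizing over $q(\pi,\mu)$ amounts to integrating $\prod_{i,k}(\pi_k\varphi_{\mu_k}(x_i))^{r_{ik}}$ against the prior. Up to a constant, the ELBO becomes
$$
\mathcal F(r)=\mathcal H(r)+\Phi(s(r)),\qquad \Phi(s)=\sum_k\Big(\frac{|S_k|^2}{2(N_k+\lambda)}+g(N_k)\Big),\tag{2.1}
$$
where
$$
\mathcal H(r)=-\sum_{i,k}r_{ik}\log r_{ik},\qquad g(N)=\log\Gamma(N+\alpha)-\frac d2\log(N+\lambda).
$$
We call $r\in\mathcal R$ **stable** if it is a stationary point of $\mathcal F$ on $\mathcal R$ with negative semidefinite Hessian. Since $\mathcal H$ has infinite slope at the boundary, every local maximizer lies in $\mathcal R$ and is stable.

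Note that $g''>0$. Define
$$
\kappa=\frac{d+1}2-\alpha,\qquad \omega(N)=e^{g'(N)},\qquad \rho(N)=N-\frac1{g''(N)}.
$$
As $N\to\infty$, Stirling's series gives
$$
\begin{aligned}
g(N)&=N\log N-N-\kappa\log N+\mathrm{const}+O(N^{-1}),\\
\omega(N)&=N-\kappa+O(N^{-1}),\qquad g''(N)=N^{-1}+\kappa N^{-2}+O(N^{-3}).
\end{aligned}\tag{2.2}
$$
In particular, $\rho(N)\to\kappa$. On $[0,\infty)$ we have $\omega(N)\asymp N+1$, and $\omega(N)-N$ is bounded.

Except in Section 6.1, we assume $\kappa>0$. Fix $N_0$ such that $\rho(N)\ge\kappa/2$ for all $N\ge N_0$. Component $k$ is **occupied** if $N_k\ge N_0$. The constant $N_0$ does not depend on $n$, $K$ or the data.

## 3. Pruning and local optimality

In this section the data are arbitrary, and constants depend only on $d,\alpha,\lambda$.

### 3.1. Derivatives of $\mathcal F$

For a mixing measure $G$, let $p_G=\int\varphi_m\,dG(m)$. If $G=\sum_kw_k\delta_{m_k}$, let $r^G_k(x)=w_k\varphi_{m_k}(x)/p_G(x)$, and let $r^G$ be the matrix with entries $r_k^G(x_i)$. The mixture fitted by $r$ is
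$$
G_r=\sum_kw_k\delta_{m_k},\qquad w_k=\frac{\omega_k}Z,\qquad \omega_k=\omega(N_k),\qquad Z=\sum_k\omega_k=n+O(K).
$$
The derivative of $\Phi(s(r))$ in $r_{ik}$ is $m_k\cdot x_i-|m_k|^2/2+g'(N_k)$. Hence $r$ is stationary if and only if
$$
r=r^{G_r}.\tag{3.1}
$$
For a matrix $e$ with zero row sums, put $A_k=\sum_ie_{ik}$ and $Y_k=\sum_ie_{ik}(x_i-m_k)$. Then
$$
\nabla^2\mathcal F(r)[e,e]=-\sum_{i,k}\frac{e_{ik}^2}{r_{ik}}+\sum_k\Big(g''(N_k)A_k^2+\frac{|Y_k|^2}{N_k+\lambda}\Big).\tag{3.2}
$$

**Lemma 3.1.** *Let $r$ be stable. For $a_k\in\mathbb R$ and $b_k\in\mathbb R^d$, put $u_{ik}=a_k+b_k\cdot(x_i-m_k)$ and $\bar u_i=\sum_kr_{ik}u_{ik}$. Then*
$$
\sum_{i,k}r_{ik}u_{ik}^2-\sum_k\Big(\frac{a_k^2}{g''(N_k)}+(N_k+\lambda)|b_k|^2\Big)\le\sum_i\bar u_i^2.\tag{3.3}
$$
*In particular, if $a\in\mathbb R^K$ is supported on the occupied components, then*
$$
|ra|^2\ge\frac\kappa2|a|^2.\tag{3.4}
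$$

*Proof.* Take $e_{ik}=r_{ik}(u_{ik}-\bar u_i)$. Its rows sum to zero, and
$$
V:=\sum_{i,k}\frac{e_{ik}^2}{r_{ik}}=\sum_{i,k}r_{ik}u_{ik}^2-\sum_i\bar u_i^2=\sum_k(a_kA_k+b_k\cdot Y_k).
$$
By stability, the second sum in (3.2) is at most $V$. The Cauchy–Schwarz inequality therefore gives
$$
V^2\le V\sum_k\Big(\frac{a_k^2}{g''(N_k)}+(N_k+\lambda)|b_k|^2\Big),
$$
which implies (3.3). When all $b_k=0$, (3.3) reads $\sum_k\rho(N_k)a_k^2\le|ra|^2$. ∎

### 3.2. The number of occupied components

**Theorem 3.2.** *Let $\alpha<(d+1)/2$ and $\max_i|x_i|\le R$. For every $K$, every stable point has at most $C(R^2+\log n)^d$ occupied components.*

*Proof.* Since $|m_k|\le R$, the quadratic $Q_k(x)=|x-m_k|^2/2$ satisfies $0\le Q_k(x_i)\le L:=2R^2$. By (3.1),
$$
r_{ik}=y_iv_ke^{-Q_k(x_i)}\tag{3.5}
$$
for some positive numbers $y_i,v_k$.

Let $q=\lceil e^2L+\log(2+2n/\kappa)\rceil$. Define $\tilde r$ by replacing $e^{-t}$ in (3.5) with its Taylor polynomial of degree $q-1$. On $[0,L]$ the relative error is at most $e^LL^q/q!\le e^{L-q}=:\eta$. Thus $|r_{ik}-\tilde r_{ik}|\le\eta r_{ik}$, and $n\eta^2<\kappa/2$.

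Each column of $\tilde r$ has the form $(y_iP(x_i))_i$ for a polynomial $P$ of degree less than $2q$. Hence $\tilde r$ has rank at most $(2q)^d$. If more than $(2q)^d$ components were occupied, some $a\ne0$ supported on them would satisfy $\tilde ra=0$. By Jensen's inequality,
$$
|ra|^2\le\eta^2\sum_i\Big(\sum_kr_{ik}|a_k|\Big)^2\le\eta^2\sum_kN_ka_k^2<\frac\kappa2|a|^2.
$$
This contradicts (3.4). ∎

*Remark 3.3.* For sub-Gaussian data, $R^2=O(\log n)$ with high probability, and the bound is $O((\log n)^d)$. The mechanism is the convex term $-\kappa\log N$ in (2.2). Exchanging mass among nearly linearly dependent components hardly changes the fit, so this term makes the exchange an ascent direction.

### 3.3. Other priors

To bound the size of a set $I$ of occupied components, the proof used only three facts:

1. the function $\mathcal F-\mathcal H-\sum_{k\in I}g(N_k)$ is convex in $r$;
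2. $g''(N)=N^{-1}+\kappa N^{-2}+O(N^{-3})$ with $\kappa>0$;
3. (3.5) holds for $k\in I$, with quadratics satisfying $0\le Q_k(x_i)\le L$.

Indeed, the first fact gives $\sum_{k\in I}g''(N_k)A_k^2\le V$ in Lemma 3.1, which suffices for (3.4) when $a$ is supported on $I$. The conclusion is $|I|\le C(L+\log n)^d$. The log-integral of each component is a log-Laplace transform and hence convex in $r$, so components outside $I$ need no attention.

**Example 3.4 (Normal–Wishart prior).** Let component $k$ have an unknown precision $\Omega_k\sim\mathrm{Wishart}(\nu,W^{-1})$, with $\nu>d-1$ and $\mu_k\mid\Omega_k\sim\mathcal N(0,(\lambda\Omega_k)^{-1})$ [3, Section 10.2]. Put
$$
t_k=\nu+N_k,\qquad M_k=W+\sum_ir_{ik}x_ix_i^\top-\frac{S_kS_k^\top}{N_k+\lambda}.
$$
Up to affine terms, the $k$th summand of $\Phi$ is now $-\frac{t_k}2\log\det(M_k/t_k)+g(N_k)$, where
$$
g(N)=\log\Gamma(N+\alpha)-\frac d2\log(N+\lambda)+\sum_{j=1}^d\log\Gamma\Big(\frac{\nu+N+1-j}2\Big)-\frac d2(\nu+N)\log(\nu+N).
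$$
The map $(t,M)\mapsto-t\log\det(M/t)$ is jointly convex and decreasing in $M$, and $M_k$ is matrix-concave in $r$. This gives the first fact. The second holds with
$$
\kappa=\frac{d+1}2+\frac{d(d+1)}4-\alpha .
$$
The third holds with $Q_k(x)=\frac{t_k}2(x-m_k)^\top M_k^{-1}(x-m_k)$. Therefore, if this $\kappa$ is positive, then for every $\sigma>0$ at most $C(R^2/\sigma^2+\log n)^d$ occupied components have fitted covariance $M_k/t_k\succeq\sigma^2I_d$. Here $C$ and $N_0$ also depend on $\nu$.

**Example 3.5 (Stick-breaking prior).** For the Dirichlet process with concentration $\alpha_0$, truncated at $K$ sticks [4], the term $\sum_k\log\Gamma(N_k+\alpha)$ is replaced by
$$
\sum_{k<K}\log\Gamma(N_k+1)+\log\Gamma(N_K+\alpha_0)-\sum_{k\le K-2}\log\Big(\alpha_0+\sum_{l>k}N_l\Big).
$$
The last two terms are convex. The preceding bounds thus apply to the components $k<K$ with $\alpha=1$, whatever $\alpha_0$ is. They hold for $d\ge2$ with known covariance and for all $d$ with the Normal–Wishart prior.

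## 4. Recovery of finite mixtures

We return to the model of Section 2. Let the data be independent with density $p_0=p_{G_0}$, where $G_0=\sum_{j\le K_0}\pi^0_j\delta_{\theta_j}$ has distinct atoms and positive weights. Constants may now depend on $G_0$, and $n$ is sufficiently large. We assume $K\le n^{1/6}$ and write
$$
\Lambda=K\log n,\qquad \varepsilon=\sqrt{\Lambda/n},\qquad h(G)^2=\int(\sqrt{p_G}-\sqrt{p_0})^2.
$$
Fix $\delta_0\in(0,1]$ such that the closed balls $B_j$ of radius $\delta_0$ about the $\theta_j$ are disjoint. Let $\ell(m)=\min\{1,\min_j|m-\theta_j|\}$.

### 4.1. Two auxiliary estimates

The first estimate is an inverse bound of the kind introduced in [5]. We need it uniformly in the number and location of the atoms.

**Lemma 4.1.** *For every probability measure $G$ and every $j$,*
$$
\int\ell^2\,dG+|G(B_j)-\pi_j^0|+\Big|\int_{B_j}(m-\theta_j)\,dG\Big|\le Ch(G).
$$

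*Proof.* Let $\mathcal A$ be the algebra of Fourier transforms of compactly supported finite complex measures. Its elements have bounded derivatives of all orders. Characteristic functions satisfy
$$
|\widehat G(\xi)-\widehat G_0(\xi)|\le e^{|\xi|^2/2}\|p_G-p_0\|_1\le2e^{|\xi|^2/2}h(G).\tag{4.1}
$$
Hence $|\int f\,d(G-G_0)|\le C_fh(G)$ for each $f\in\mathcal A$.

The function $\chi(y)=1-\prod_{a\le d}(\sin y_a)/y_a$ belongs to $\mathcal A$ and is comparable to $\min(1,|y|^2)$. Taking $f=\prod_j\chi(\cdot-\theta_j)\asymp\ell^2$ bounds the first term.

Next, $\prod_{l\ne j}\chi(\cdot-\theta_l)$ is positive at $\theta_j$ and vanishes to second order at the other atoms. Multiply it by a linear combination of $1$ and the sines of the coordinates of $m-\theta_j$. For any affine function $f_0$, this produces $f\in\mathcal A$ with the same value and gradient as $f_0$ at $\theta_j$. Then $|f-f_0\mathbf 1_{B_j}|\le C\ell^2$, which bounds the other two terms. ∎

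Let $R=C_0\sqrt{\log n}$ satisfy $\mathbb P(|x_1|>R)\le n^{-2}$. Let $\mathcal G$ consist of the mixing measures with $K$ atoms of norm at most $R$ and weights at least $n^{-2}$. Let $\mathcal G_1\subset\mathcal G$ consist of those with $G(B_j)\ge\pi_j^0/2$ for all $j$. If $G\in\mathcal G_1$, then $p_G(x)\ge c\varphi_0(x)e^{-C|x|}$, and so
$$
\frac{|\partial_m^\gamma\varphi_m(x)|}{p_G(x)}\le M(x):=Ce^{C|x|}\qquad\Big(m\in\bigcup_jB_j,\ |\gamma|\le4\Big).\tag{4.2}
$$
Write $P_n$ and $P_0$ for empirical and population averages. Put
$$
f_G(x)=\sum_kr_k^G(x)\,(m_k-\theta_1)\cdot(x-m_k).
$$

**Lemma 4.2.** *With probability at least $1-C/n$, we have $\max_i|x_i|\le R$, $P_nM^2\le C$, and the following:*

*(I) $P_n\log(p_0/p_G)\ge h(G)^2-C\varepsilon^2$ for all $G\in\mathcal G$.*

*(II) $|P_n(\partial_m^\gamma\varphi_m/p_G)-\mathbf 1_{\gamma=0}|\le C(h(G)+\varepsilon)$ for all $G\in\mathcal G_1$, $m\in\bigcup_jB_j$ and $|\gamma|\le3$.*

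*(III) $|(P_n-P_0)f_G|\le CR^2\varepsilon$ for all $G\in\mathcal G$.*

*Proof.* The first two claims follow from a union bound and Chebyshev's inequality. Each parameter set in (I)–(III) contains an $n^{-3}$-net, in the coordinates $\log w_k$, $m_k$ and $m$, of cardinality at most $e^{C\Lambda}$. Passing to the net changes the functions involved by at most $n^{-2}$ on $|x|\le R$, and changes $h^2$ by $O(n^{-3/2})$.

For (I), we use the standard likelihood ratio argument [22]. Since $P_0\sqrt{p_G/p_0}=1-h(G)^2/2$, Markov's inequality gives
$$
\mathbb P\big(nP_n\log(p_G/p_0)\ge-nh(G)^2+2t\big)\le e^{-t}.
$$
Take $t=C\Lambda$ and sum over the net.

For (II) and (III), truncate the functions to $|x|\le R$. By Cauchy–Schwarz, their expectations change by $O(1/n)$ and $O(R^2/n)$, respectively. The truncated $f_G$ is $O(R^2)$, so Hoeffding's inequality on the net gives (III).

The truncation of $f=\partial_m^\gamma\varphi_m/p_G$ has bounded variance and supremum $n^{o(1)}$. Bernstein's inequality on the net gives $|(P_n-P_0)f|\le C\varepsilon+n^{o(1)}\varepsilon^2\le C'\varepsilon$. Finally, $\int fp_G=\mathbf 1_{\gamma=0}$, and
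$$
\Big|\int f(p_0-p_G)\Big|^2\le2h(G)^2\int f^2(p_0+p_G)\le2h(G)^2\int\big(M^2p_0+M|\partial_m^\gamma\varphi_m|\big)\le Ch(G)^2.
$$
This proves (II). ∎

### 4.2. Stable points keep one large component per cluster

**Theorem 4.3.** *Let $\alpha<(d+1)/2$ and $K\le n^{1/6}$. There is a constant $h_0>0$ such that, with probability at least $1-C/n$, every stable point $r$ with $h(G_r)\le h_0$ has the following properties.*

*(I) $h(G_r)\le C\sqrt{\Lambda/n}$.*

*(II) There are distinct indices $k_1,\dots,k_{K_0}$ such that*
$$
\sum_{k\notin\{k_1,\dots,k_{K_0}\}}\frac{N_k}n+\sum_{j\le K_0}\Big(\Big|\frac{N_{k_j}}n-\pi_j^0\Big|+|m_{k_j}-\theta_j|\Big)\le\frac{C\Lambda^{5/2}}{\sqrt n}.
$$
*In particular, exactly $K_0$ components have $N_k\ge n/\log n$.*

*Moreover, on the same event:*

*(III) If $K_0=1$, then every stationary point satisfies $h(G_r)\le h_0$.*

*Proof.* Work on the event of Lemma 4.2. Write $G=G_r$, $p=p_G$ and $h=h(G)$. Since $|m_k|\le R$ and $w_k\ge c/n$, we have $G\in\mathcal G$. If $h\le h_0$ and $h_0$ is small, Lemma 4.1 gives $G\in\mathcal G_1$. Define
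$$
D(m)=\frac1Z\sum_i\frac{\varphi_m(x_i)}{p(x_i)}.
$$
By (3.1),
$$
\begin{gathered}
\omega_kD(m_k)=N_k,\qquad \omega_k\nabla D(m_k)=\sum_ir_{ik}(x_i-m_k)=\lambda m_k,\\
\omega_k\nabla^2D(m_k)=\sum_ir_{ik}(x_i-m_k)(x_i-m_k)^\top-N_kI_d.
\end{gathered}\tag{4.3}
$$
Let $\beta$ be the supremum over $\bigcup_jB_j$ of the absolute values of $D-1$ and its derivatives up to order three. Lemma 4.2(II) and $Z=n+O(K)$ give $\beta\le C(h+\varepsilon)$.

*Proof of (I).* We may assume $h>\varepsilon$, so that $\beta\le Ch$. Fix $j$, and put $\Delta_k=m_k-\theta_j$ and $I=\{k:|\Delta_k|\le h^{1/4}\}$. For small $h_0$, these means lie in $B_j$. By Lemma 4.1, the other components in $B_j$ have total weight $O(h^{1/2})$ and contribute $O(h^{3/4})$ to $\sum w_k|\Delta_k|$. Consequently,
$$
\sum_Iw_k\ge\frac{\pi_j^0}2,\qquad\Big|\sum_Iw_k\Delta_k\Big|\le Ch^{3/4},\qquad\sum_Iw_k|\Delta_k|^2\le Ch.\tag{4.4}
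$$
For $k\in I$, (4.3) gives $w_k(|D(m_k)-1|+|\nabla D(m_k)|)\le C/n$. The mean value theorem and the trapezoidal rule give
$$
\begin{aligned}
\nabla D(\theta_j)&=\nabla D(m_k)+O(\beta|\Delta_k|),\\
D(\theta_j)&=D(m_k)-\tfrac12\Delta_k\cdot\big(\nabla D(m_k)+\nabla D(\theta_j)\big)+O(\beta|\Delta_k|^3).
\end{aligned}
$$
Multiply by $w_k$, sum over $I$, and use (4.4). The first identity yields $|\nabla D(\theta_j)|\le C(K/n+h^{3/2})$. The second then yields $|D(\theta_j)-1|\le C(K/n+h^{9/4})$.

By Lemma 4.2(I) and $\log t\le t-1$,
$$
h^2-C\varepsilon^2\le P_n\log\frac{p_0}p\le\frac Zn\sum_j\pi_j^0D(\theta_j)-1\le C\Big(\frac Kn+h^{9/4}\Big).
$$
Choosing $h_0$ with $Ch_0^{1/4}\le1/2$ proves (I). It follows that $\beta\le C\varepsilon$.

*Proof of (II).* By (4.3), inequality (3.3) can be written as
$$
\sum_k\Big(\rho(N_k)a_k^2+2\lambda a_k\,b_k\cdot m_k-\lambda|b_k|^2+\omega_k\,b_k^\top\nabla^2D(m_k)b_k\Big)\le\sum_i\bar u_i^2.\tag{4.5}
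$$
Let $k\ne l$ be occupied components with means in the same $B_j$, labeled so that $t=\omega_k/\omega_l\le1$. Put $v=m_k-m_l$, and take
$$
a_k=1,\qquad b_k=-v/2,\qquad a_l=-t,\qquad b_l=-tv/2,
$$
with all other coefficients zero. This transfers mass between the two components while preserving the moments of degree at most two, to first order. We obtain
$$
\bar u_i=\frac{w_k}{p(x_i)}\Big(\varphi_{m_k}-\varphi_{m_l}-\frac v2\cdot\big(\nabla_m\varphi_{m_k}+\nabla_m\varphi_{m_l}\big)\Big)(x_i).
$$
By the trapezoidal rule and (4.2), $|\bar u_i|\le Cw_k|v|^3M(x_i)$. The right side of (4.5) is therefore at most $Cnw_k^2|v|^6$.

On the left side, the terms containing $\rho$ sum to at least $\kappa/2$, and the two terms with an explicit factor $\lambda$ are $O(|v|)$. For $m\in\{m_k,m_l\}$, (4.3) gives
$$
v^\top\nabla^2D(m)v=v\cdot\big(\nabla D(m_k)-\nabla D(m_l)\big)+O(\beta|v|^3)=O\big(|v|/\omega_k+\varepsilon|v|^3\big).
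$$
Since $t^2\omega_l\le\omega_k\le Cnw_k$, we conclude that
$$
\kappa/2\le C\big(|v|+n\varepsilon w_k|v|^3+nw_k^2|v|^6\big).
$$
Lemma 4.1 and (I) show that
$$
w_k|v|^2\le2w_k|m_k-\theta_j|^2+2w_l|m_l-\theta_j|^2\le C\varepsilon .
$$
Hence $\kappa/2\le C\Lambda|v|$.

Thus, for a small constant $c$, the ball of radius $c/\Lambda$ about each $\theta_j$ contains the mean of at most one occupied component. By Lemma 4.1, the components outside these balls have total weight at most $C\Lambda^2\varepsilon$. The unoccupied components have total weight at most $CK/n$. Both quantities tend to zero, while $G(B_j)\ge\pi_j^0/2$. Each small ball therefore contains exactly one occupied component, which we call $k_j$. Lemma 4.1 now gives
$$
|w_{k_j}-\pi_j^0|+w_{k_j}|m_{k_j}-\theta_j|\le C\Lambda^2\varepsilon.
$$
Since $\sum_k|N_k-nw_k|\le CK$, this proves (II).

*Proof of (III).* We use Stein's identity, as was done for population gradient EM in [23]. Put
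$$
\zeta(x)=\nabla\log(p/p_0)(x)=\sum_kr_k^G(x)(m_k-\theta_1).
$$
Differentiation gives $f_G=(x-\theta_1)\cdot\zeta-\operatorname{div}\zeta-|\zeta|^2$. Hence $P_0f_G=-P_0|\zeta|^2$. On the other hand, (4.3) gives $nP_nf_G=\lambda\sum_k(m_k-\theta_1)\cdot m_k\ge-CK$. By Lemma 4.2(III),
$$
\mathcal I(G):=P_0|\nabla\log(p_G/p_0)|^2\le CR^2\varepsilon\longrightarrow0.\tag{4.6}
$$
Moreover,
$$
\int|m|^2\,dG\le\frac Cn\sum_k\frac{|S_k|^2}{N_k+\lambda}\le CP_n|x|^2\le C'.
$$
The probability measures with second moment at most $C'$ form a weakly compact set. Weak convergence implies pointwise convergence of $p_G$ and $\nabla p_G$. So $h$ is continuous by Scheffé's lemma, and $\mathcal I$ is lower semicontinuous by Fatou's lemma. Since $\mathcal I$ vanishes only when $p_G=p_0$, it has a positive lower bound on the part of this set where $h\ge h_0$. Together with (4.6), this proves (III). ∎

## 5. Coordinate ascent algorithm

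Coordinate ascent variational inference (CAVI) alternately optimizes $q(\pi,\mu)$ and the responsibilities. One sweep is
$$
r^+_{ik}\propto\exp\Big(\frac{\partial\,\Phi(s(r))}{\partial r_{ik}}\Big),\tag{5.1}
$$
normalized in each row. For the model of Section 2, this is $r^+=r^{G_r}$.

### 5.1. Convergence analysis

We use two published results.

- Let $f$ be real analytic on a Euclidean space. A bounded sequence converges if $f(y^{t+1})-f(y^t)\ge c|\nabla f(y^t)|\,|y^{t+1}-y^t|$ for some $c>0$, and if $f(y^{t+1})=f(y^t)$ implies $y^{t+1}=y^t$ [1].
- Let $T$ be a $C^1$ self-map of a manifold, with everywhere invertible differential. The initial points whose orbits converge to a fixed point at which the differential has spectral radius greater than one form a null set [10].

**Theorem 5.1.** *For any data and any $K$, CAVI increases $\mathcal F$ and converges to a stationary point. For Lebesgue-almost every initialization in $\mathcal R$, the limit is stable, and hence satisfies the bound of Theorem 3.2.*

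*Proof.* The function $\Phi$ is analytic near $s(\overline{\mathcal R})$, with positive definite Hessian. Its gradient is bounded there, so the iterates stay in a compact subset of $\mathcal R$. Convexity of $\Phi$ and Pinsker's inequality give
$$
\mathcal F(r^+)-\mathcal F(r)\ge\sum_{i,k}r_{ik}\log\frac{r_{ik}}{r^+_{ik}}\ge\frac12\|r^+-r\|_F^2.
$$
The gradient of $\mathcal F$ along $\mathcal R$ is the projection of $\log r^+-\log r$, which is $O(\|r^+-r\|_F)$ on that compact set. Applying [1] in the coordinates $\log(r_{ik}/r_{iK})$ proves convergence. The limit is a fixed point of (5.1), and hence is stationary.

The update depends on $r$ only through $s(r)$. It therefore induces a smooth self-map $T$ of $s(\mathcal R)$, which is an open subset of an affine space. Let $\mathcal V$ be the direction space of this affine space, and let $s^*$ be the adjoint of the linear map $s$. Define a symmetric operator $J$ by
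$$
\langle y,Jy\rangle=\sum_i\operatorname{Var}_{k\sim r_i^+}\big((s^*y)_{ik}\big).
$$
Since $r^+$ is positive, the kernel of $J$ is exactly $\mathcal V^\perp$. Differentiating (5.1) gives $dT=J\nabla^2\Phi$. On $\mathcal V$ this is a product of two positive definite operators, so it is invertible.

Suppose a fixed point $r$ is not stable. Choose $e$ with $\nabla^2\mathcal F(r)[e,e]>0$, and let $v=s(e)\in\mathcal V$. Cauchy–Schwarz gives $\langle y,v\rangle^2\le\langle y,Jy\rangle\sum e_{ik}^2/r_{ik}$ for all $y$. Taking $y=J^{-1}v$ in $\mathcal V$, we get
$$
\langle v,J^{-1}v\rangle\le\sum_{i,k}\frac{e_{ik}^2}{r_{ik}}<\langle v,\nabla^2\Phi\,v\rangle.
$$
Thus $dT$ has an eigenvalue greater than one. By [10], only a null subset of $s(\mathcal R)$ is attracted to such points. Its preimage in $\mathcal R$ is also null. ∎

*Remark 5.2.* The same proof shows that CAVI almost always converges to a stable point in Examples 3.4 and 3.5. In the Normal–Wishart case, $s(r)$ also contains $\sum_ir_{ik}x_ix_i^\top$. In both cases, $\Phi$ can be taken to be the log-Laplace transform of natural parameters that satisfy no affine relation, so it is analytic with positive definite Hessian.

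### 5.2. Initialization

For $K_0=1$, Theorems 4.3 and 5.1 show that CAVI ends with exactly one large component from almost every initialization. For $K_0\ge2$, an initial fit of constant accuracy suffices.

**Lemma 5.3.** *Let $\max_i|x_i|\le R$ and $K\le n$, and let $G$ have $K$ atoms with positive weights. If $r$ is stationary and $\mathcal F(r)\ge\mathcal F(r^G)-1$, then*
$$
nP_n\log p_{G_r}\ge nP_n\log p_G-CK(R^2+\log n).
$$

*Proof.* For $r\in\mathcal R$ and $G'=\sum_kw'_k\delta_{m'_k}$, define
$$
\mathcal Q(r,G')=\mathcal H(r)+\sum_i\log\varphi_0(x_i)+\sum_k\Big(N_k\log w'_k+m'_k\cdot S_k-\frac{N_k}2|m'_k|^2\Big).
$$
Then $\mathcal Q(r^{G'},G')=nP_n\log p_{G'}$. The maximum over $G'$ is attained at $w'_k=N_k/n$ and $m'_k=S_k/N_k$. By (2.2) and $|S_k|\le RN_k$, both this maximum and $\mathcal Q(r,G_r)$ equal
$$
\mathcal F(r)+\sum_i\log\varphi_0(x_i)+n-n\log n+O\big(K(R^2+\log n)\big).
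$$
Apply this at the stationary point $r=r^{G_r}$ and at $r^G$. ∎

**Corollary 5.4.** *On the event of Theorem 4.3, let $G$ be any $K$-atom measure with positive weights such that $P_n\log(p_0/p_G)\le h_0^2/2$. For almost every $r^0$ with $\mathcal F(r^0)\ge\mathcal F(r^G)-1$, the limit of CAVI satisfies (I) and (II) of Theorem 4.3.*

*Proof.* The limit is stable by Theorem 5.1. Monotonicity, Lemma 5.3 and Lemma 4.2(I) give $h^2\le h_0^2/2+C\varepsilon^2\le h_0^2$. ∎

*Remark 5.5.* Such a $G$ can be computed without knowing $K_0$ or $h_0$. Take as atoms the lattice of mesh $1/\log n$ in the ball of radius $\log n$, so that $K=O((\log n)^{2d})$. Maximize the likelihood over weights $w_k\ge n^{-2}$, which is a concave problem. Rounding $G_0$ to the lattice changes its log-density by $O((1+|x|)/\log n)$, and the constraint on the weights costs $O(K/n^2)$. Hence $P_n\log(p_0/p_G)\le C/\log n$.

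## 6. Sharpness

### 6.1. Influence of the Dirichlet parameter

Let $\bar x$ and $\widehat\Sigma$ be the empirical mean and covariance.

**Theorem 6.1.** *Let $\alpha>(d+1)/2$, $\widehat\Sigma\preceq I_d$ and $4\lambda|\bar x|^2\le|\kappa|$. There is a constant $N_1$ such that, for every $K\le n/N_1$, the point $r_{ik}\equiv1/K$ is a strict local maximizer.*

*Proof.* The point is stationary by symmetry. Put $N=n/K$ and $X_k=\sum_ie_{ik}(x_i-\bar x)$. The columns of the centered data matrix are orthogonal to the constant vector, and $\widehat\Sigma\preceq I_d$. Hence
$$
\sum_i\frac{e_{ik}^2}{r_{ik}}\ge\frac{A_k^2+|X_k|^2}N.
$$
Since $Y_k=X_k+\lambda\bar xA_k/(N+\lambda)$, Cauchy–Schwarz gives
$$
g''(N)A_k^2+\frac{|Y_k|^2}{N+\lambda}\le\Big(g''(N)+\frac{2\lambda|\bar x|^2}{N^2}\Big)A_k^2+\frac{|X_k|^2}{N+\lambda/2}.
$$
By (2.2) and $\kappa<0$, both coefficients are less than $1/N$ for large $N$. So (3.2) is negative definite. ∎

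For standard normal data, the hypotheses hold with probability bounded away from zero, by the central limit theorem. Above the threshold, a single cluster can therefore be shared equally by any number of components up to order $n$.

### 6.2. Influence of the dimension

**Theorem 6.2.** *Let $\alpha<(d+1)/2$ and $K=\lfloor n^{1/6}\rfloor$, and let the data be independent $\mathcal N(0,2I_d)$. With probability tending to one, every global maximizer has at least $c(\log n)^d$ occupied components.*

*Proof.* Here $G_0=\mathcal N(0,I_d)$. Lemma 4.2(I) still holds, since its proof uses only the tail bound on the data.

On $|x|\le R$ we have $p_0(x)\ge n^{-C_1}$. Choose a centered cube of side $O(\sqrt{\log n})$ whose complement has $G_0$-mass at most $n^{-C_1-1}$. Divide it into $\lfloor K^{1/d}\rfloor^d$ equal cells, move the mass of each cell to its center, and renormalize. After splitting atoms if necessary, we obtain a $K$-atom measure $G$ with $\log(p_0/p_G)\le CK^{-1/d}\log n$ on $|x|\le R$. By Lemma 5.3 and Lemma 4.2(I), every global maximizer satisfies $h(G_r)\le n^{-c_1}$ for some constant $c_1\in(0,1/2)$.

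We now use a trigonometric moment matrix, as in [12]. Let $G'$ be the restriction of $G_r$ to the occupied components. It omits mass $O(K/n)$. For a measure $U$, let $\mathsf M(U)$ have entries $\widehat U((a-b)/\sqrt q)$, where $a,b\in\{1,\dots,q\}^d$. The rank of $\mathsf M(G')$ is at most the number of occupied components.

Restricting the integral to $[-\pi\sqrt q,\pi\sqrt q]^d$ and using Parseval's identity gives
$$
\int\Big|\sum_az_ae^{\mathrm ia\cdot m/\sqrt q}\Big|^2\varphi_0(m)\,dm\ge e^{-d\pi^2q/2}|z|^2.
$$
Thus $\mathsf M(G_0)\succeq e^{-d\pi^2q/2}I$. By (4.1),
$$
\|\mathsf M(G')-\mathsf M(G_0)\|\le Cq^de^{dq/2}n^{-c_1}.
$$
For $q=\lfloor c_2\log n\rfloor$ with $c_2$ small, $\mathsf M(G')$ is therefore nonsingular and has rank $q^d$. ∎

### 6.3. Influence of sampling noise

The last result shows that the power of $n$ in Theorem 4.3(II) cannot be improved, even for the mass of the surplus components. The Gaussian process in its proof is the one familiar from likelihood ratio tests of homogeneity in mixtures [13].

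**Theorem 6.3.** *Let $\alpha<(d+1)/2$ and $K=2$, and let the data be independent $\mathcal N(0,I_d)$. With probability bounded away from zero as $n\to\infty$, there is a local maximizer with $c\sqrt n\le N_2\le C\sqrt n$.*

*Proof.* Treat $s=(N_k,S_k)_{k=1,2}$ as free parameters subject to $N_k>0$ and $N_1+N_2=n$. Define
$$
\mathcal E(s)=\max_r\big\{\mathcal H(r)+\Phi(s)+\langle\nabla\Phi(s),s(r)-s\rangle\big\}.
$$
The maximum is attained at the CAVI update $r^+$ computed from $s$, and $\nabla\mathcal E(s)=\nabla^2\Phi(s)(s(r^+)-s)$. At a local maximizer $s^\star$ of $\mathcal E$, this gradient is orthogonal to the feasible direction $s(r^+)-s^\star$. Hence $s(r^+)=s^\star$. For $r$ near $r^+$,
$$
\mathcal F(r)\le\mathcal E(s(r))\le\mathcal E(s^\star)=\mathcal F(r^+).
$$
It therefore suffices to find a local maximizer of $\mathcal E$.

With $m_k,\omega_k,w_k$ defined from $s$ as before,
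$$
\mathcal E(s)=\sum_i\log\sum_k\omega_k\frac{\varphi_{m_k}}{\varphi_0}(x_i)+\sum_k\Big(g(N_k)-N_kg'(N_k)-\frac\lambda2|m_k|^2\Big).
$$
Use the coordinates $w_2=t/\sqrt n$, $m_2=m$ and $m_1=(u-tm)/\sqrt n$ on the compact set
$$
\mathcal B=\{1\le t\le t_1,\ |u|\le1,\ m\in U\}.
$$
Here $U$ is a closed ball not containing the origin, and $t_1$ is chosen below. By (2.2), $N_2=t\sqrt n+O(1)$ and $Z=n-2\kappa+o(1)$.

Put $\psi_m(x)=e^{m\cdot x-|m|^2/2}-1-m\cdot x$. It has mean zero, is orthogonal to $x$, and has variance $v(m)=e^{|m|^2}-1-|m|^2$. We have
$$
\sum_kw_k\frac{\varphi_{m_k}}{\varphi_0}(x)=1+\frac{u\cdot x+t\psi_m(x)}{\sqrt n}+\frac{\eta_n(x)}n.
$$
The remainder $\eta_n$ has mean zero, and both it and its parameter gradient are bounded by $Ce^{C|x|}$. Expand the logarithm to second order and apply the uniform law of large numbers. The Lipschitz family $\{\psi_m\}_{m\in U}$ satisfies the functional central limit theorem. After subtracting a constant depending on $n$, $\mathcal E$ thus converges in distribution in $C(\mathcal B)$ to
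$$
u\cdot\xi-\frac{|u|^2}2+t\,\mathbb Z(m)-\frac{t^2v(m)}2-\kappa\log t-\frac\lambda2|m|^2.\tag{6.1}
$$
Here $\mathbb Z(m)=\sum_{|\gamma|\ge2}z_\gamma m^\gamma/\sqrt{\gamma!}$, and the $z_\gamma$ and the coordinates of $\xi$ are independent standard normals.

Polynomials divisible by $|m|^2$ are dense in $C(U)$. Hence $(\xi,\mathbb Z)$ has full support in $\mathbb R^d\times C(U)$. Consider $\xi=0$ and $\mathbb Z=Ab$, where $b:U\to[0,1]$ is continuous, equals one at the center $m_0$ of $U$, and vanishes on $\partial U$. Take $t_1=2A/\min_Uv$.

At $(t,u,m)=(A/v(m_0),0,m_0)$, the value of (6.1) is $A^2/(2v(m_0))-O(\log A)$. It is at most $A$ when $t=1$, and at most zero when $t=t_1$ or $m\in\partial U$. Taking $|u|=1$ instead of $u=0$ lowers it by $1/2$. For a large constant $A$, the maximum over $\mathcal B$ therefore strictly exceeds the maximum over $\partial\mathcal B$.

This property defines an open subset of $C(\mathcal B)$, which has positive probability under the limit law. The portmanteau theorem completes the proof. ∎

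## 7. Conclusions

This work determined how many components VB keeps at the points where its algorithm stops. For $\alpha<(d+1)/2$, the worst-case number of occupied components for sub-Gaussian data is of exact order $(\log n)^d$. For $\alpha>(d+1)/2$, it can be linear in $n$. When the data come from a finite mixture and $\alpha$ is below the threshold, every stable point that does not underfit has the correct number of large components. For fixed $K$, the remaining components hold at most $\sqrt n$ observations up to logarithmic factors, and the order $\sqrt n$ is attained.

Some cases are not covered. We did not treat $\alpha=(d+1)/2$ or dimensions that grow with $n$, and the power of $K\log n$ in Theorem 4.3 is probably not optimal. Exact recovery was proved only for known covariance. For $K_0\ge2$ it also requires an initialization that excludes underfitting, and it would be useful to know when random initialization does so.
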